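\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\sE}{\mathcal E}
\newcommand{\sF}{\mathcal F}
\newcommand{\sH}{\mathcal H}
\newcommand{\sM}{\mathcal M}
\newcommand{\sS}{\mathcal S}
\newcommand{\sX}{\mathcal X}
\newcommand{\hh}{\mathsf h}
\newcommand{\sL}{\mathsf L}
\newcommand{\Edef}{\sE_{\mathrm{def}}}
\newcommand{\Hlin}{\sH_{\mathrm{lin}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\argmin}{argmin}

\title{Polynomial-Time and Convex Learning to Defer\\ with Fallible Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surrogate losses are meant to make learning tractable. In learning to defer, however, the known realizable $\sH$-consistent surrogates for joint training are non-convex, and finding a good linear system is NP-hard even when a perfect one exists. We show that this hardness disappears under one condition on the expert: wherever the perfect system does not defer, the expert errs with probability at least $\eta>0$. Under this condition we learn linear scores properly in time polynomial in the dimension, the number of classes and $1/\eta$, for every input distribution and with no margin. The result covers consultation fees and several experts, and an improper variant tolerates random noise. We then give a surrogate, minimized in two convex stages, that is Bayes-consistent and admits $\sH$-consistency bounds for all costs, and is realizable $\sH$-consistent for fallible experts. One convex stage cannot achieve this, whatever its number of scores and its decoder. Without fallibility, single-expert linear deferral is equivalent to learning intersections of two halfspaces.
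\end{abstract}

\section{Introduction}

A prediction system often has the option of passing an input to an expert, such as a clinician or a large language model. A small model then need not be accurate everywhere. It can spend its capacity on the inputs that the expert handles badly and hand over the rest. \emph{Learning to defer} (L2D) is the problem of finding this division of labor from examples.

The standard approach is to minimize a surrogate loss. The convex surrogates of \cite{MS20,VN22} are Bayes-consistent, but they can miss a perfect system that lies in the hypothesis set $\sH$ \cite{Moz23}. Mao, Mohri and Zhong \cite{MMZ24} constructed losses that are Bayes-consistent, admit $\sH$-consistency bounds and are realizable $\sH$-consistent. Their guarantees concern global minimizers of non-convex objectives. Moreover, Mozannar et al.\ \cite{Moz23} proved that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds a linear classifier and rejector with error $1/2-\epsilon$, even when some pair has error zero. So the question behind the search for surrogates remains: when can a perfect system actually be found?

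We show that it can be found whenever the expert is \emph{fallible}, meaning that it errs with probability at least $\eta$ on each input that the perfect system keeps for itself. The error probability may vary arbitrarily with the input. Nothing is assumed about the input distribution or about the labels in the deferral region.

In Section~\ref{sec:alg}, we reduce realizable L2D with fallible experts to ordinary multi-class learning from counterexamples. For linear scores this gives a proper polynomial-time algorithm (Theorem~\ref{thm:main}). To our knowledge, it is the first polynomial-time guarantee for jointly learning a classifier and a deferral rule under arbitrary input distributions. We also treat random noise in the labels and in the expert (Theorem~\ref{thm:noise}).

In Section~\ref{sec:sur}, we turn the same idea into a surrogate with two convex stages. It is realizable $\sH$-consistent for fallible experts (Theorem~\ref{thm:real}). For every distribution and every cost, it also satisfies an $\sH$-consistency bound that does not depend on the number of classes (Theorem~\ref{thm:bound}).

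In Section~\ref{sec:nec}, we examine both ingredients. No single convex surrogate is realizable $\sH$-consistent for fallible experts, even with auxiliary scores and an arbitrary decoder (Theorem~\ref{thm:one}). If fallibility is dropped, the problem becomes equivalent to learning an intersection of two halfspaces (Theorem~\ref{thm:equiv}). Whether that can be done in polynomial time is a long-standing question, which we do not settle.

Sections~\ref{sec:rel} and~\ref{sec:pre} cover earlier work and notation. All theorems are proved in the appendix.

\section{Related work}\label{sec:rel}

Joint training of a predictor and a rejector was studied in \cite{CDM16} for a constant cost and in \cite{MPZ18} for a human expert. Bayes-consistent surrogates followed in \cite{MS20,VN22}, and surrogates that also estimate probabilities in \cite{Cao23,Mon26}. Realizable $\sH$-consistency is due to Long and Servedio \cite{LS13}, and $\sH$-consistency bounds to Awasthi et al.\ \cite{Awa22}. Non-convex losses with the realizable guarantee were given in \cite{Moz23,MMZ24} for one expert and in \cite{MMZ25} for several.

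Training in stages is also familiar. In the two-stage framework of \cite{MMMZ23}, the predictor is first fitted to all examples, so it does not adapt to the expert. Okati et al.\ \cite{Oka21} alternate between fitting the predictor and assigning examples to the expert. Our first stage uses only the examples on which the expert errs.

Realizable L2D is a form of learning from partial labels. Fallibility for one expert is a one-sided version of the small ambiguity condition of \cite{CST11,LD14}, under which Liu and Dietterich \cite{LD14} bound the sample complexity of empirical risk minimization. Our concern is running time. We use several standard tools: the simulation of counterexamples by sampling \cite{Ang88}, the ellipsoid learner \cite{MT94}, statistical queries \cite{Kea98}, and nested logistic models \cite{FK04}.

The hardness result of \cite{Moz23} rests on that of Khot and Saket \cite{KS11} for intersections of two halfspaces. For improper learning of that class, Alman, Patel and Servedio \cite{APS26} gave the first subexponential algorithm, and Lu \cite{Lu26} improved the time to $2^{O(\sqrt d)}$. Bun and Juvekar \cite{BJ26} showed that linearizing the class requires exponentially many features.

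\section{Preliminaries}\label{sec:pre}

\subsection{Learning to defer: setting}

There are $n\ge2$ labels and $J\ge1$ experts. An example is $z=(x,y,c_1,\dots,c_J)$, where $x\in\sX$, $y\in[n]$, and $c_j\in[0,1]$ is the cost of expert $j$, for instance the indicator that its answer is wrong. Costs may be random given $(x,y)$. The actions are $[n+J]$. Action $a\in[n]$ has loss $1_{a\ne y}$, and action $n+j$ has loss $c_j$. We write $\Edef(f)$ for the expected loss of a rule $f\colon\sX\to[n+J]$. For one expert, we write $c=c_1$ and $\bot=n+1$.

A hypothesis $h\in\sH$ gives each action a score $h(x,a)$. It selects the action $\hh(x)$ of largest score, with ties going to the smallest index. A distribution is \emph{realized} by $h^*\in\sH$ if $\Edef(\hh^*)=0$. Then $y=\hh^*(x)$ almost surely on the \emph{prediction region}
\[
R_0=\{x:\hh^*(x)\in[n]\}.
\]
The set of affine scores on $\R^d$ is denoted by $\Hlin$. In statements about running time, $\sX=\{x\in\mathbb Z^d:\|x\|_\infty\le2^b\}$. Logarithms are natural unless a base is shown.

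\subsection{Consistency guarantees}

For a loss $\sL$, let $\sE_\sL(h)$ be its expectation and $\sE_\sL^*(\sH)$ the infimum over $\sH$. The minimizability gap is
\[
\sM_\sL(\sH)=\sE^*_\sL(\sH)-\E_x\Big[\inf_{h\in\sH}\E[\sL(h,z)\mid x]\Big].
\]
A surrogate is \emph{Bayes-consistent} if every minimizing sequence among all measurable scores has deferral loss tending to the Bayes risk. It is \emph{realizable $\sH$-consistent} if, on realizable distributions, every minimizing sequence in the hypothesis set has deferral loss tending to zero. We use sequences because the infimum is often not attained. An \emph{$\sH$-consistency bound} controls $\Edef-\Edef^*(\sH)+\sM_{\mathrm{def}}(\sH)$ by a function of the same quantity for the surrogate.

\subsection{Existing surrogate losses}

Let $J=1$ and let $s$ be the softmax of $h(x,\cdot)$. The losses of \cite{MMZ24} are
\begin{equation}\label{eq:rl2d}
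c\,\Psi(s_y)+(1-c)\,\Psi(s_y+s_\bot),
\end{equation}
with $\Psi$ non-increasing. The first term is an ordinary classification loss. The second accepts either of two actions, and it remains non-convex even for $\Psi=-\log$.

Randomness in the expert matters for these losses. With $\Psi=-\log$ and binary costs, \eqref{eq:rl2d} is proportional to the loss of \cite{Moz23}. Its Bayes-consistency is established in \cite{MMZ24} for experts that are deterministic functions of $x$, and it does not extend to random experts. Indeed, let $y$ be uniform on $\{1,2\}$, and let the expert be right with probability $3/5$, independently of $y$. The conditional risk is
\[
-\tfrac12\sum_{i=1}^2\big[\tfrac25\log s_i+\tfrac35\log(1-s_i)\big].
\]
Its minimizer $s=(2/5,2/5,1/5)$ predicts a label and has loss $1/2$, whereas deferring has loss $2/5$.

\section{A polynomial-time algorithm}\label{sec:alg}

\subsection{Fallible experts}

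\begin{definition}\label{def:fall}
A distribution realized by $h^*$ is \emph{$\eta$-fallible} if, almost surely,
\[
\P\big(c_j>0\text{ for every $j$ with }n+j\ne\hh^*(x)\ \big|\ x,y\big)\ge\eta .
\]
For one expert, this says only that $\P(c>0\mid x)\ge\eta$ on $R_0$.
\end{definition}

The definition is meant for experts whose answers are not determined by $x$, such as people or sampled language models. A single deterministic expert satisfies it only if it is wrong throughout $R_0$. If $J$ experts err independently given $(x,y)$, each with probability at least $\lambda$ outside its own region, then one can take $\eta=\lambda^J$.

A \emph{mistake} of $h$ is an example on which $\hh(x)$ has positive loss. We use two kinds of mistakes, each with a \emph{proposed action}.
\begin{itemize}
\item In a mistake of the \emph{first kind}, all experts have positive cost. The proposed action is $y$.
\item In a mistake of the \emph{second kind}, exactly one expert $j$ has zero cost. The proposed action is $n+j$.
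\end{itemize}
Let $p_1(h)$ and $p_2(h)$ be their probabilities. The proposed action has zero loss, so it differs from $\hh(x)$. We call the mistake \emph{misleading} if the proposed action also differs from $\hh^*(x)$.

\begin{lemma}\label{lem:key}
For an $\eta$-fallible distribution and every hypothesis $h$:
\begin{enumerate}
\item[(a)] almost surely, no mistake of the first kind is misleading;
\item[(b)] misleading mistakes of the second kind have probability at most $p_1(h)/\eta$;
\item[(c)] $\P\big(\hh(x)\notin\{y,\hh^*(x)\}\big)\le\big(p_1(h)+p_2(h)\big)/\eta$.
\end{enumerate}
\end{lemma}

The learner cannot recognize a misleading mistake. By (b), however, such mistakes are always accompanied by a proportional supply of reliable ones. It therefore suffices to act on mistakes of the second kind rarely.

\subsection{Proper learning}

A \emph{counterexample learner} for $\sH$ holds a hypothesis $h\in\sH$ and updates it when given a pair $(x,a)$ with $a\ne\hh(x)$. It has \emph{bound} $T$ if it can be given at most $T$ such pairs when all of them satisfy $a=\hh^*(x)$ for one $h^*\in\sH$. This notion concerns ordinary multi-class classification. Given such a learner, set
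\[
\rho=\frac{\eta}{2(T+1)},\qquad
K=\Big\lceil\log_2\frac2\delta\Big\rceil,\qquad
N=\Big\lceil\frac1{\rho\eta\epsilon}\log\frac{2K(T+1)}\delta\Big\rceil .
\]

\paragraph{Algorithm.} Perform at most $K$ runs. In each run, reset the learner and draw examples one at a time.
\begin{enumerate}
\item On a mistake of the first kind, update the learner with the proposed action.
\item On a mistake of the second kind, do so with probability $\rho$.
\item If $N$ consecutive examples cause no update, output the current hypothesis and stop.
\item If a $(T+1)$-st update is called for, abandon the run.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $\sH$ have a counterexample learner with bound $T$, and let the distribution be realized by $h^*\in\sH$ and $\eta$-fallible. The algorithm draws at most $K(T+1)N=\widetilde O(T^2/(\eta^2\epsilon))$ examples. With probability at least $1-\delta$, it outputs $h\in\sH$ with
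\begin{equation}\label{eq:guar}
\Edef(\hh)\le\P\big(\hh(x)\notin\{y,\hh^*(x)\}\big)\le\epsilon .
\end{equation}
For $\Hlin$, and for pairs of an affine classifier and an affine rejector, the running time is $\poly(d,n,J,b,1/\eta,1/\epsilon,\log(1/\delta))$.
\end{theorem}

The proof, in Appendix~\ref{app:main}, shows that each update is misleading with probability at most $\rho/\eta$. At least half of the runs therefore receive only correct counterexamples.

Classifier--rejector pairs are the class shown to be NP-hard in \cite{Moz23}. So every hard instance becomes easy once its expert slips with inverse-polynomial probability on the prediction region.

Guarantee \eqref{eq:guar} also controls how often experts are consulted. Outside an event of probability $\epsilon$, the output either predicts correctly or acts as $h^*$ does. Hence, if the costs are replaced by any others in $[0,1]$, for example by adding a consultation fee, its loss exceeds that of $h^*$ by at most $\epsilon$. The usual realizable guarantee does not cover this case, since a system that pays fees has positive loss.

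\subsection{Noisy labels and noisy experts}

Exact realizability can be relaxed to random noise, if the output is allowed to lie outside $\Hlin$.

\begin{theorem}\label{thm:noise}
Let $J=1$ and $h^*\in\Hlin$. Let $\alpha,\beta\in[0,1]$ and $\eta>0$ be known, put $\alpha'=\alpha/(n-1)$, and assume $1-\alpha-\alpha'\ge\eta$. Suppose that $y$ and $c$ are independent given $x$, and that:
\begin{enumerate}
\item[(i)] for $x\in R_0$, the label $\hh^*(x)$ has probability $1-\alpha$, every other label has probability $\alpha'$, and $\E[c\mid x]\ge\beta+\eta$;
\item[(ii)] for $x\notin R_0$, every label has probability at most $1-\alpha-\eta$, and $\E[c\mid x]=\beta$.
\end{enumerate}
Then a rule $f$ with $\P(f(x)\ne\hh^*(x))\le\epsilon$ can be found, with probability at least $1-\delta$, in time $\poly(d,n,b,1/\eta,1/\epsilon,\log(1/\delta))$.
\end{theorem}

When $|\alpha-\beta|\le\eta$, the rule $\hh^*$ is Bayes-optimal, so $f$ is within $\epsilon$ of the Bayes risk. The proof, in Appendix~\ref{app:noise}, replaces the two kinds of mistakes by signed weights whose conditional means vanish outside a single region.

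\section{Convex surrogate losses}\label{sec:sur}

From now on there is one expert. Let $\sF$ be a set of measurable real functions on $\sX$ that contains the constants and is closed under scaling, and let $\sH=\sF^{n+1}$. Affine functions and neural networks with an affine output layer are examples. Convexity always refers to the scores.

\subsection{Derivation}

Lemma~\ref{lem:key} suggests that the first term of \eqref{eq:rl2d} already determines the classifier on $R_0$. Our \emph{first stage} therefore minimizes, over $g\in\sF^n$,
\[
\sL_1(g,z)=-1_{c>0}\,\log\frac{e^{g(x,y)}}{\sum_{y'\in[n]}e^{g(x,y')}} .
\]
Let $m(x)$ be the label of largest score under $g$. It is frozen from here on.

Draw $B\in\{0,1\}$ with mean $c$ given $z$, and call $\omega=(y,B)$ the \emph{outcome}. For binary costs, $B=c$. Each action fails on a set of outcomes:
\[
A_a=\{(y,B):y\ne a\}\quad(a\in[n]),\qquad A_\bot=\{(y,B):B=1\}.
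\]
Thus $\Edef(f)=\P(\omega\in A_{f(x)})$.

The ambiguous outcome is $(m(x),0)$, on which both the classifier and the expert are right. The \emph{second stage} fits a model of the outcome in which this case has no effect on the choice between them. Its parameter is
\[
s=(k,t,h,v^0,v^1)\in\sS=\sF\times\sF\times\sH\times\sF^n\times\sF^n .
\]
With $\sigma(u)=1/(1+e^{-u})$ and $m=m(x)$, set
\[
\kappa=\sigma(k(x)),\qquad\tau=\sigma(t(x)),\qquad r=\sigma\big(h(x,\bot)-h(x,m)\big).
\]
Let $\pi^i$ be the softmax of $v^i(x,\cdot)$ over $[n]\setminus\{m\}$. For $y\ne m$, define
\begin{alignat*}{2}
Q_x(y,1)&=\kappa\,\pi^1_y &\qquad&\text{(neither is right)},\\
Q_x(m,0)&=(1-\kappa)\,\tau &&\text{(both are right)},\\
Q_x(m,1)&=(1-\kappa)(1-\tau)(1-r) &&\text{(only the classifier is right)},\\
Q_x(y,0)&=(1-\kappa)(1-\tau)\,r\,\pi^0_y &&\text{(only the expert is right)}.
\end{alignat*}
The second-stage loss is
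\[
\sL_2(s,z)=-c\log Q_x(y,1)-(1-c)\log Q_x(y,0).
\]
It is a sum of five weighted logistic losses, one for each block of $s$, so it is convex. For a tolerance $\theta\in[0,1]$, the final rule is
\[
f_\theta(x)\in\argmin_{a\in[n+1]}\Big\{Q_x(A_a)+\theta\,1_{a\notin\{m(x),\bot\}}\Big\}.
\]
For $\theta=0$ this is the plug-in Bayes rule. It is built from scores in $\sF$, but it need not be of the form $\hh$ with $h\in\sH$.

\subsection{Realizable $\sH$-consistency}

Let $\delta_1=\sE_{\sL_1}(g)-\sE^*_{\sL_1}(\sF^n)$ and $\delta_2=\sE_{\sL_2}(s)-\sE^*_{\sL_2}(\sS)$, where $\sL_2$ uses the classifier $m$ obtained from $g$.

\begin{theorem}\label{thm:real}
Let the distribution be realized by $h^*\in\sH$ and $\eta$-fallible. Assume that the scores of $h^*$ are integrable and almost surely have a unique maximum.
\begin{enumerate}
\item[(a)] For every $\theta\in[0,1]$, if $\delta_1\to0$ and $\delta_2\to0$, then $\Edef(f_\theta)\to0$.
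\item[(b)] Suppose that, almost surely, the scores of $h^*$ differ by at most $1$ and the largest exceeds the others by at least $\gamma$. Let $\theta>0$ and $0<\xi<1/3$. If $\delta_1\le\eta\xi/2$ and $\delta_2\le\xi$, then
\[
\Edef(f_\theta)\le\frac{14\,\xi\log(1/\xi)}{\gamma\theta}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:real}. The blocks $t,v^0,v^1$ may be badly misspecified, so $\sE_{\sL_2}$ need not tend to zero. The losses of the blocks $k$ and $h$ do tend to zero, and we show that this is enough.

\subsection{$\sH$-consistency bounds and Bayes-consistency}

The next guarantee needs neither realizability nor fallibility.

\begin{theorem}\label{thm:bound}
For every distribution, every measurable classifier $m$, every $s\in\sS$ and every $\theta\in[0,1]$,
\[
\Edef(f_\theta)-\Edef^*(\sH)+\sM_{\mathrm{def}}(\sH)
\le\theta+\sqrt{2\big(\sE_{\sL_2}(s)-\sE^*_{\sL_2}(\sS)+\sM_{\sL_2}(\sS)\big)} .
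\]
In particular, the procedure with $\theta=0$ is Bayes-consistent for all costs.
\end{theorem}

The proof, in Appendix~\ref{app:bound}, is the usual plug-in argument with Pinsker's inequality. Thus, for fallible experts, the single rule $f_0$ has the three guarantees sought in \cite{MMZ24} and is obtained from convex losses.

\section{The roles of the second stage and of fallibility}\label{sec:nec}

The construction above uses auxiliary scores and a decoder other than the largest score. These freedoms alone do not suffice.

\begin{theorem}\label{thm:one}
Fix $\eta\in(0,1)$ and $q\ge1$. Let $\sL\colon\R^q\times[n]\times\{0,1\}\to[0,\infty)$ be convex in its first argument, and let $\psi\colon\R^q\to[n+1]$ be arbitrary. There is a finitely supported distribution with inputs in $\R^3$, realized in $\Hlin$ and $\eta$-fallible, with the following property. Some sequence of affine maps $W_i\colon\R^3\to\R^q$ has $\sL$-risk tending to the infimum over all affine maps, while $\Edef(\psi\circ W_i)$ does not tend to zero.
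\end{theorem}

The proof, in Appendix~\ref{app:one}, uses six input points. With Theorem~\ref{thm:real}, it shows that two is the least possible number of convex stages over affine scores.

Finally, we determine what the problem becomes without fallibility. Here the learners may be improper.

\begin{theorem}\label{thm:equiv}
Realizable L2D over $\Hlin$, with one expert and any number $n\ge2$ of labels, is polynomial-time equivalent to distribution-free learning of intersections of two halfspaces in the same dimension. In particular, it can be solved in time $2^{O(\sqrt d)}\poly(n,b,1/\epsilon,\log(1/\delta))$.
\end{theorem}

The proof is in Appendix~\ref{app:equiv}. The reduction to L2D is that of \cite{Moz23}, written for scores. Its expert is fallible on the region of one of its two labels, so Definition~\ref{def:fall} cannot be waived for even one label without meeting the open problem. The reverse reduction shows that additional labels cost only a polynomial factor.

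\section{Conclusion}

The hard instances of realizable deferral rely on an expert that is almost never wrong on some inputs that the optimal system does not give it. Once this is excluded, linear deferral can be learned properly in polynomial time. Two convex stages then give Bayes-consistency, $\sH$-consistency bounds and realizable $\sH$-consistency together, and one stage cannot. For several experts, our condition asks that they sometimes fail simultaneously. We leave open whether two experts can be handled in polynomial time when each is only known to be fallible on its own.

\appendix

\section{Proof of polynomial-time learnability}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
If all experts have positive cost, then $y$ is the only action with zero loss. Hence $\hh^*(x)=y$ almost surely, which proves (a).

Given $(x,y)$ with $x\in R_0$ and $\hh(x)\ne y$, all experts have positive cost with probability at least $\eta$. The example is then a mistake of the first kind. Therefore
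\begin{equation}\label{eq:transfer}
\P(x\in R_0,\ \hh(x)\ne y)\le p_1(h)/\eta .
\end{equation}
If $\hh^*(x)=n+j$, then $c_j=0$ almost surely, so a mistake of the second kind at $x$ proposes $\hh^*(x)$. A misleading one must therefore have $x\in R_0$. Being a mistake, it also has $\hh(x)\ne y$. Now (b) follows from \eqref{eq:transfer}.

Finally, fix $(x,y)$ with $\hh^*(x)=n+j$ and $\hh(x)\notin\{y,n+j\}$. With probability at least $\eta$, all experts other than $j$ have positive cost. In that case $\hh(x)$ has positive loss, and the example is a mistake of the second kind. Thus
\[
\P\big(x\notin R_0,\ \hh(x)\notin\{y,\hh^*(x)\}\big)\le p_2(h)/\eta .
\]
Adding \eqref{eq:transfer} gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A \emph{phase} is a stretch of a run between updates. There are at most $K(T+1)$ phases, each with at most $N$ examples. Condition on the past at the start of a phase, and let $h$ be the current hypothesis. Each example independently triggers an update with probability $u=p_1(h)+\rho\,p_2(h)$.

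\emph{Any output is accurate.} The first inequality of \eqref{eq:guar} holds because $y$ and $\hh^*(x)$ both have zero loss. If $h$ violates the second, Lemma~\ref{lem:key}(c) gives
\[
u\ge\rho\big(p_1(h)+p_2(h)\big)>\rho\eta\epsilon .
\]
The phase then outputs $h$ with probability at most $e^{-N\rho\eta\epsilon}\le\delta/(2K(T+1))$. By a union bound, an inaccurate hypothesis is output with probability at most $\delta/2$.

\emph{There is an output.} Suppose that the phase ends with an update. The example responsible has the law of one example conditioned on triggering an update. By Lemma~\ref{lem:key}(a) and (b), it is misleading with probability at most
\[
\frac{\rho\,p_1(h)/\eta}{p_1(h)+\rho\,p_2(h)}\le\frac\rho\eta=\frac1{2(T+1)} .
\]
So, whatever happened in earlier runs, a run contains a misleading update with probability at most $1/2$. A run without one is never abandoned, since the learner cannot be given $T+1$ correct counterexamples. All $K$ runs are abandoned with probability at most $2^{-K}\le\delta/2$.

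\emph{Affine scores.} We recall the ellipsoid learner of \cite{MT94}. The set $\sX$ is finite, so a small change of the biases of $h^*$ removes all ties and preserves $\hh^*$. After scaling, the linear system
\[
\big\langle W_{\hh^*(x)}-W_a,\ (x,1)\big\rangle\ge1\qquad(x\in\sX,\ a\ne\hh^*(x))
\]
is feasible. It has $(n+J)(d+1)$ unknowns and integer coefficients of absolute value at most $2^b$. By Cramer's rule, it has a solution of norm at most $2^P$, where $P=\poly(d,n,J,b)$. Enlarging $P$ if needed, all left-hand sides stay positive on the ball of radius $2^{-P}$ around this solution.

The learner uses the center of an ellipsoid as its hypothesis. A correct counterexample $(x,a)$ gives the inequality $\langle W_a-W_{\hh(x)},(x,1)\rangle>0$. It holds on the ball and fails at the center. The ellipsoid method permits only $T=\poly(d,n,J,b)$ such cuts, and any $T$ cuts take polynomial time \cite{GLS88}.

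For a classifier--rejector pair, run the same method on the concatenated weights. If exactly one of $a$ and $\hh(x)$ is $\bot$, the counterexample gives a linear cut on the rejector. Otherwise it gives one on the classifier.
\end{proof}

\section{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

We use the following result \cite{BFKV98,DV08}. Under any distribution on $\sX$, affine halfspaces can be learned to error $\epsilon$, with probability $1-\delta$, in time $\poly(d,b,1/\epsilon,\log(1/\delta))$. The learner sees the data only through expectations of efficiently computable $[-1,1]$-valued functions of a labeled example, each given within an inverse-polynomial tolerance.

\begin{proof}
Let $R_a=\{x:\hh^*(x)=a\}$ for each action $a$. Call $w_a(z)\in[-1,1]$ a \emph{weight for $a$} if $\E[w_a\mid x]$ is at least $\eta^2$ on $R_a$ and is zero elsewhere.

\emph{Separating two actions.} Given weights for $a\ne a'$ and an accuracy $\epsilon'$, we construct a function $\sX\to\{a,a'\}$ that disagrees with $\hh^*$ on a part of $R_a\cup R_{a'}$ of probability at most $\epsilon'$. Let $Z=\E[w_a+w_{a'}]$, so that $\eta^2\,\P(R_a\cup R_{a'})\le Z\le2$. Estimate $Z$ within $\eta^2\epsilon'/4$. If the estimate is at most $\eta^2\epsilon'/2$, then $\P(R_a\cup R_{a'})\le\epsilon'$ and any function will do.

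Otherwise $Z\ge\eta^2\epsilon'/4$. Reweight the input distribution by $\E[w_a+w_{a'}\mid x]/Z$ and label it by $\hh^*$. It is supported on $R_a\cup R_{a'}$, where the label is determined by a halfspace. The expectation of a query $\phi$ under this distribution is
\[
\E\big[w_a\,\phi(x,a)+w_{a'}\,\phi(x,a')\big]/Z,
\]
which can be estimated from polynomially many examples. Run the halfspace learner with error $\eta^2\epsilon'/2$. Under the original distribution, its errors in $R_a\cup R_{a'}$ have probability at most $Z\epsilon'/2\le\epsilon'$.

This procedure only needs expectations $\E[w_a\phi(x)]$ and $\E[w_{a'}\phi(x)]$ with $|\phi|\le1$, within an inverse-polynomial tolerance $\nu$ that is known in advance. It therefore still works if the conditional mean of a weight fails to vanish on a set of inputs of probability at most $\nu/2$.

\emph{First stage.} For $a\in[n]$, let $w_a=(c-\beta)(1_{y=a}-\alpha')$. By conditional independence,
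\[
\E[w_a\mid x]=\big(\E[c\mid x]-\beta\big)\big(\P(y=a\mid x)-\alpha'\big).
\]
The first factor vanishes on $R_\bot$. The second vanishes on the regions of the other labels. Both are at least $\eta$ on $R_a$. So $w_a$ is a weight for $a$. Separate all pairs of labels with accuracy $\epsilon_1$. Let $m(x)$ be the label that wins all its comparisons, or any label if none does. Then $m$ differs from $\hh^*$ on a part of $R_0$ of probability at most $n^2\epsilon_1$.

\emph{Second stage.} Let $w_\bot=1_{y\ne m(x)}-\alpha$. Its conditional mean is at least $\eta$ on $R_\bot$ and is zero on $R_0\cap\{m=\hh^*\}$. Using fresh examples, separate $\bot$ from each label with accuracy $\epsilon/(2n)$. Let $\nu$ be the tolerance that this requires. The separations are valid if we choose $n^2\epsilon_1\le\min\{\nu,\epsilon\}/2$.

Let $f(x)$ be the action that wins all its comparisons, or any action if none does. It equals $\hh^*(x)$ whenever all comparisons involving $\hh^*(x)$ are right. Hence
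\[
\P(f(x)\ne\hh^*(x))\le n^2\epsilon_1+\epsilon/2\le\epsilon .
\]
A union bound over the polynomially many estimates and calls gives the confidence $1-\delta$.
\end{proof}

\section{Proof of realizable $\sH$-consistency}\label{app:real}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Let $\gamma(x)>0$ be the gap between the two largest scores of $h^*$ at $x$, and let $\Delta(x)$ be the gap between the largest and the smallest. Define the events
\[
C=\{y\ne m(x),\,B=1\},\qquad M=\{y=m(x),\,B=1\},\qquad D=\{y\ne m(x),\,B=0\},
\]
and $G=\{x\in R_0,\ y\ne m(x)\}$. Put $\mu=\P(G)$. Almost surely, $B=1$ implies $c>0$, and hence $\hh^*(x)=y$. In particular, $\P(C)\le\mu$.

\emph{Step 1: the first stage.} Taking $g$ to be $\lambda>0$ times the first $n$ scores of $h^*$ gives a loss of at most $\log(1+ne^{-\lambda\gamma(x)})$. By dominated convergence, $\sE^*_{\sL_1}(\sF^n)=0$. For any $g$, the loss is at least $\log2$ when $c>0$ and $m(x)\ne y$. Fallibility then gives $\delta_1\ge\eta\mu\log2$, so
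\begin{equation}\label{eq:mu}
\mu\le2\delta_1/\eta .
\end{equation}

\emph{Step 2: the second stage.} The risk $\sE_{\sL_2}(s)=\E[-\log Q_x(\omega)]$ is a sum of five non-negative terms, each depending on its own block of $s$. Two of them are
\[
e_k=\E\big[-1_C\log\kappa-1_{C^c}\log(1-\kappa)\big],\qquad
e_h=\E\big[-1_D\log r-1_M\log(1-r)\big].
\]
Since $\sS$ is a product, $e_k+e_h$ exceeds its infimum by at most $\delta_2$.

The constant $k=-\lambda$ gives $e_k\le e^{-\lambda}+\lambda\mu$. Next take $h=\lambda h^*$. On $M$ we have $\hh^*(x)=m(x)$, and on $D\setminus G$ we have $\hh^*(x)=\bot$. In both cases the integrand of $e_h$ is at most $e^{-\lambda\gamma(x)}$. On $D\cap G$ it is at most $1+\lambda\Delta(x)$. Thus, for the actual parameter $s$ and every $\lambda>0$,
\begin{equation}\label{eq:e}
e_k+e_h\le\delta_2+e^{-\lambda}+\E\big[e^{-\lambda\gamma(x)}\big]+\E\big[(1+\lambda+\lambda\Delta(x))1_G\big].
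\end{equation}
Also, $s=0$ gives $Q_x(\omega)\ge1/(8n)$, so the actual parameter satisfies
\begin{equation}\label{eq:nll}
\E[-\log Q_x(\omega)]\le\log(8n)+\delta_2 .
\end{equation}
Finally, $-\log(1-\kappa)\ge\kappa$ and Markov's inequality give, for $u>0$,
\begin{equation}\label{eq:kappa}
\P(\kappa\ge u)\le\mu+e_k/u .
\end{equation}

\emph{Step 3: the rule chooses $m(x)$ or $\bot$.} We have
\[
Q_x(A_m)=\kappa+(1-\kappa)(1-\tau)r,\qquad Q_x(A_\bot)=\kappa+(1-\kappa)(1-\tau)(1-r).
\]
So choosing $m$ implies $r\le1/2$, and choosing $\bot$ implies $r\ge1/2$. A failure of either choice lies in
\[
C\ \cup\ (D\cap\{r\le1/2\})\ \cup\ (M\cap\{r\ge1/2\}).
\]
This event has probability at most $\mu+e_h/\log2\le\mu+2e_h$.

\emph{Step 4: the rule chooses a label $a\ne m(x)$.} Comparing $a$ with $\bot$ gives
\begin{equation}\label{eq:other}
\theta+\sum_{y'\ne a}Q_x(y',0)\le Q_x(a,1)\le\kappa .
\end{equation}
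In particular, $\kappa\ge\theta$. For $\theta\in(0,1]$, Step 3 and \eqref{eq:kappa} therefore yield
\begin{equation}\label{eq:pos}
\Edef(f_\theta)\le2\mu+2(e_k+e_h)/\theta .
\end{equation}

Now let $\theta=0$, and suppose that $a$ fails, so $y\ne a$. If $B=0$, then \eqref{eq:other} gives $Q_x(\omega)\le\kappa$. If $B=1$, then $C$ or $M$ occurs. On $M\cap\{r\le1/3\}$, comparing $a$ with $m$ gives
\[
Q_x(m,1)\le Q_x(a,0)+Q_x(a,1)\le(1-\kappa)(1-\tau)r+\kappa\le\tfrac12Q_x(m,1)+\kappa,
\]
so $Q_x(\omega)\le2\kappa$. Moreover, $\P(M\cap\{r>1/3\})\le e_h/\log(3/2)\le3e_h$.

For $0<u<1/2$, the event $Q_x(\omega)\le2\kappa$ implies $\kappa\ge u$ or $Q_x(\omega)\le2u$. Combining Step 3, \eqref{eq:kappa} and Markov's inequality applied to \eqref{eq:nll}, we obtain
\begin{equation}\label{eq:zero}
\Edef(f_0)\le3\mu+5e_h+\frac{e_k}u+\frac{\log(8n)+\delta_2}{\log(1/(2u))} .
\end{equation}

\emph{Step 5: conclusion.} If $\delta_1,\delta_2\to0$, then $\mu\to0$ by \eqref{eq:mu}. For fixed $\lambda$, the last term of \eqref{eq:e} tends to zero because $\Delta$ is integrable. Letting $\lambda\to\infty$ afterwards shows that $e_k+e_h\to0$. Part (a) follows from \eqref{eq:pos} when $\theta>0$. When $\theta=0$, take the limit superior in \eqref{eq:zero} and then let $u\to0$.

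For (b), we have $\mu\le\xi$ and $\gamma\le1$. Set $\lambda=\log(1/\xi)/\gamma\ge1$. Then \eqref{eq:e} gives $e_k+e_h\le(4+2\lambda)\xi\le6\lambda\xi$, and \eqref{eq:pos} gives $\Edef(f_\theta)\le14\lambda\xi/\theta$.
\end{proof}

\section{Proof of the $\sH$-consistency bound}\label{app:bound}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Let $P_x$ be the law of $\omega$ given $x$. The conditional risk of $\sL_2$ is the entropy of $P_x$ plus $\mathrm{KL}(P_x\|Q_x)$. For fixed $x$, constant scores realize every strictly positive distribution $Q_x$. The infimum of the conditional risk is therefore the entropy, and
\[
\sE_{\sL_2}(s)-\sE^*_{\sL_2}(\sS)+\sM_{\sL_2}(\sS)=\E_x\,\mathrm{KL}(P_x\|Q_x).
\]
Constant scores also realize every action. So the left-hand side of the theorem equals $\E_x[P_x(A_{f_\theta(x)})-P_x(A_{a^*})]$, where $a^*$ minimizes $P_x(A_a)$.

By the definition of the rule, $Q_x(A_{f_\theta(x)})\le Q_x(A_{a^*})+\theta$. Pinsker's inequality then gives
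\[
P_x(A_{f_\theta(x)})-P_x(A_{a^*})\le\theta+2\,\mathrm{TV}(P_x,Q_x)\le\theta+\sqrt{2\,\mathrm{KL}(P_x\|Q_x)} .
\]
Take expectations and apply Jensen's inequality. When $\sF$ contains all measurable functions, both minimizability gaps vanish, which gives Bayes-consistency for $\theta=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

\begin{proof}
Let $e_1,e_2,e_3$ be the standard basis of $\R^3$. Let $P$ give mass $1/5$ to each of five inputs.
\begin{itemize}
\item At $0$, $(4,5,0)$ and $(-4,5,0)$, the label is uniform on $\{1,2\}$ and $c=0$.
\item At $(1,-5,0)$ the label is $1$, and at $(-1,-5,0)$ it is $2$. At both, $c$ is Bernoulli with mean $\eta$.
\end{itemize}
Let $P'$ be obtained by splitting the mass at $0$ equally between $e_3$ and $-e_3$. For $\zeta,\xi\in(0,1)$, let $P''$ be $(1-\xi)P$ plus a mass $\xi$ at the example $(x,y,c)=(\zeta e_1,1,1)$.

Give the actions $1,2,\bot$ the scores $x_1$, $-x_1$ and $x_2+\zeta/2$, and give any other label the score $-10$. This hypothesis realizes both $P'$ and $P''$, and both are $\eta$-fallible. We assume that $P'$ does not have the property in the theorem, and choose $\zeta,\xi$ so that $P''$ does.

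Let $R,R',R''$ be the $\sL$-risks of an affine map under the three distributions, and let $R^*=\inf R$. Put $\Phi(u)=\frac12(\sL(u,1,0)+\sL(u,2,0))$. By convexity, $R'(W)\ge R(W)$, with equality when $W$ does not depend on $x_3$. Hence $\inf R'=R^*$. Under $P'$, any action other than $\bot$ at $e_3$ costs at least $1/20$. By our assumption, there is therefore $\delta\in(0,1)$ such that
\begin{equation}\label{eq:defer}
R'(W)\le R^*+\delta\quad\Longrightarrow\quad\psi(W(e_3))=\bot .
\end{equation}

The points $\pm e_1$ lie in the convex hull of $(4,5,0)$, $(-4,5,0)$ and $(1,-5,0)$. Each of these three inputs occurs together with $(y,c)=(1,0)$ with $P$-probability at least $(1-\eta)/10$. Convexity and non-negativity give
\[
\sL(W(\pm e_1),1,0)\le10R(W)/(1-\eta).
\]
The same bound holds for the label $2$, using $(-1,-5,0)$. So if $R(W)\le R^*+1$, then
\[
\Phi(W(\pm e_1))\le\Lambda:=10(R^*+1)/(1-\eta).
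\]

Set $\zeta=\delta/\Lambda$, and let $W$ satisfy $R(W)\le R^*+\delta/2$. By convexity,
\[
\Phi(W(\pm\zeta e_1))\le(1-\zeta)\Phi(W(0))+\zeta\Lambda\le\Phi(W(0))+\delta .
\]
The affine map $W'(x)=W(x_1+\zeta x_3,x_2,0)$ agrees with $W$ on the plane $x_3=0$ and has $W'(\pm e_3)=W(\pm\zeta e_1)$. Thus $R'(W')\le R(W)+\delta/5\le R^*+\delta$. By \eqref{eq:defer}, $\psi(W(\zeta e_1))=\bot$.

Finally, fix $W^\circ$ with $R(W^\circ)\le R^*+\delta/8$, and choose $\xi$ so small that
\[
\frac\xi{1-\xi}\,\sL(W^\circ(\zeta e_1),1,1)\le\delta/8 .
\]
Every minimizing sequence $W_i$ for $R''$ has $\limsup R(W_i)\le R''(W^\circ)/(1-\xi)\le R^*+\delta/4$. It therefore eventually defers at $\zeta e_1$, and its deferral loss under $P''$ is then at least $\xi$.
\end{proof}

\section{Proof of Theorem~\ref{thm:equiv}}\label{app:equiv}

\begin{proof}
\emph{From intersections to deferral.} Let the positive points be those with $w_1(x)\ge0$ and $w_2(x)\ge0$, where $w_1,w_2$ are affine. Turn each positive example into $(y,c)=(1,1)$ and each negative example into $(y,c)=(2,0)$. The scores $0,-w_1,-w_2$ for the actions $1,2,\bot$, with $-1$ for any other label, realize this distribution. For every rule $f$, the classifier that declares $x$ positive exactly when $f(x)=1$ has error at most $\Edef(f)$.

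\emph{From deferral to intersections.} As in Appendix~\ref{app:main}, we may assume that the largest score of $h^*$ is unique on $\sX$. For each ordered pair of labels $a\ne a'$, call an example positive if $y=a$ and $c>0$, call it negative if $y=a'$, and discard it otherwise. Positive examples have $\hh^*(x)=a$, and negative examples have $\hh^*(x)\in\{a',\bot\}$. The retained examples are therefore labeled by
\[
\{x:h^*(x,a)\ge h^*(x,a')\}\cap\{x:h^*(x,a)\ge h^*(x,\bot)\}.
\]

Learn this intersection to error $\epsilon/n^2$ by rejection sampling, and call the result $f_{a,a'}$. Cap the number of draws at a level that suffices, with high probability, when examples are retained with probability at least $\epsilon/n^2$. If the cap is reached, choose $f_{a,a'}$ arbitrarily. In either case, with high probability, the examples that are retained and misclassified have mass at most $\epsilon/n^2$.

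Let $f$ predict a label $a$ if $f_{a,a'}(x)$ is positive for every $a'\ne a$, and defer if there is no such label. Consider an example that is classified correctly by every pair that retains it. For each $a\ne y$, the value $f_{a,y}(x)$ is negative, so $f(x)\in\{y,\bot\}$. If $c>0$, then every $f_{y,a'}(x)$ is positive, so $f(x)=y$. The loss on this example is zero. A union bound over the pairs gives $\Edef(f)\le\epsilon$.

Theorem~1 of \cite{Lu26} learns an intersection of two affine halfspaces, under any distribution on points with $b$-bit coordinates, in time $2^{O(\sqrt d)}\poly(b,1/\epsilon,\log(1/\delta))$. Using it for each pair gives the stated running time.
\end{proof}

\end{document}
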